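\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[vmargin=25mm,hmargin=22mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title[The optimal risk of detecting adversarial attacks]{The optimal risk of detecting adversarial attacks on random samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adversary sees a standard normal sample of size $n$ and moves all but at most $s$ of its points by $\pm a$. Smirnov found the sparsity threshold for detection when $a$ is fixed. For $s=0$ and $a=c/\sqrt{\ln n}$, he placed the critical value of $c$ between $\pi/\sqrt2$ and $\pi$. For $s=0$ we find the optimal test for every $n$ and $a$, and show that the critical value is $\pi$. For sparse attacks we compute the limiting risk across the critical window. We also give a necessary and sufficient condition for consistent detection when $a$ and $s$ are arbitrary functions of $n$. The proofs rest on an exact reduction to coin testing, valid for every positive log-concave density.
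\end{abstract}

\maketitle

\section{Introduction}\label{intro}

We study the following testing problem, posed by Smirnov \cite{Sm}. A sample $\bs X=(X_1,\dots,X_n)$ has independent entries with the standard normal density $p$. An adversary inspects the sample and may add to it a vector from a known set $\Theta\subset\rr^n$. A classifier receives the outcome $\bs X'$ and has to choose between
\[
H_0:\ \bs X'=\bs X,\qquad\qquad H_1:\ \bs X'=\bs X+\bs\theta(\bs X),\quad \bs\theta(\bs X)\in\Theta .
\]
A test is a Borel set $\Omega\subset\rr^n$ on which $H_0$ is accepted, and the adversary knows this set.

In geometric terms, let $\gamma$ be the law of $\bs X$. A false alarm has probability $\gamma(\Omega^c)$, and the best attack goes unnoticed with probability $\gamma(\Omega-\Theta)$. The attacks considered here are
\[
\Theta_s=\bigl\{\bs\theta\in\{-a,0,a\}^n:\ \#\{i:\theta_i=0\}\le s\bigr\},\qquad a>0,\quad s\in\{0,\dots,n\}.
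\]
Thus $s/n$ bounds the sparsity ratio, and $\Theta_0$ is the vertex set of a hypercube. As $\Theta_s=-\Theta_s$, the \emph{optimal risk} is
\[
R=R_n(a,s)=\inf_\Omega\ \bigl[\gamma(\Omega^c)+\gamma(\Omega+\Theta_s)\bigr].
\]
Consistent detection means $R\to0$, while $R\to1$ means that no test is asymptotically better than a guess.

Our results are expressed through the functions
\begin{equation}\label{fgh}
\begin{gathered}
f(x)=\sum_{k\in\zz}p(x+2ka),\qquad g(x)=f(x)-f(x+a),\\
h(x)=f(x)+f(x+a),\qquad b(x)=|g(x)|/h(x),
\end{gathered}
\end{equation}
and the numbers
\[
G=\E\, b(X_1),\qquad \sigma^2=\Var b(X_1),\qquad \nu^2=1-\E\, b(X_1)^2 .
\]
Since $0\le b<1$, we have $\sigma^2\le \E(1-b(X_1))^2\le\nu^2$ and $0<1-G\le\nu^2$. The number $G$ is Smirnov's threshold,
\begin{equation}\label{G}
G=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\,q^{(2k+1)^2},\qquad q=e^{-\pi^2/(2a^2)} .
\end{equation}
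He proved that for fixed $a$ and $\varepsilon>0$ the risk tends to $0$ if $s/n<G-\varepsilon$, and to $1$ if $s/n>G+\varepsilon$. We describe the transition between these two cases and allow $a$ to vary. Throughout, $\xi$ is a standard normal variable and $\Phi$ is its distribution function.

\begin{proposition}[Sparse attacks]\label{t_main}
Let $a$ and $s$ depend on $n$ in an arbitrary way.
\begin{enumerate}
\item Suppose that $nG^2(1-G)\to\infty$, as is the case for fixed $a$. Write $s=nG+t\sqrt n$. Then
\[
R=2\,\E\,\Phi\Bigl(-\frac{(\sigma\xi-t)_+}{\nu}\Bigr)+o(1).
\]
\item Suppose that $\sqrt n\,G\to\tau\in[0,\infty)$ and $s/\sqrt n\to\kappa\in[0,\infty]$. If $\kappa\ge\tau$, then $R\to1$. If $\kappa<\tau$, then
\[
R\to2\,\Phi\Bigl(-\tau\sqrt{\tfrac\pi8\,(\pi+2\omega\cos2\omega-\sin2\omega)}\Bigr),
\]
where $\omega\in[0,\pi/2)$ solves $\sin\omega-\omega\cos\omega=\kappa/\tau$.
\item With no assumption on $a$ and $s$,
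\[
R\to0\quad\text{if and only if}\quad \frac{nG-s}{\sqrt{n(1-G)}}\to+\infty .
\]
\end{enumerate}
\end{proposition}

For instance, if $a$ is fixed and $s=\lfloor nG\rfloor$, the risk tends to $1-\pi^{-1}\arctan(\sigma/\nu)$. At this value of $s$, the attack and the test of \cite{Sm} only confine it to $[1/2,1]$. If $a=c/\sqrt{\ln n}$ and $s=\lfloor n^\alpha\rfloor$ with $0\le\alpha\le1$, then consistent detection is possible exactly when $c>\pi$ and $\alpha\le1-\pi^2/(2c^2)$.

Up to passing to subsequences, (1) and (2) give the limit of $R$ whenever $n(1-G)\to\infty$. In the remaining case $a$ grows at least like $\sqrt{\ln n}$. There we have the criterion (3), but no closed form for the limit.

For the hypercube with $a=c/\sqrt{\ln n}$, it is shown in \cite{Sm} that $R\to0$ if $c>\pi$ and that $R\to1$ if $c<\pi/\sqrt2$. We close this gap by solving the problem for every $n$. Put
\[
\Lambda(\bs x)=\sum_{i=1}^n\ln\frac{f(x_i)}{f(x_i+a)},\qquad \Omega_r=\{\bs x\in\rr^n:\Lambda(\bs x)>r\}.
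\]

\begin{proposition}[Hypercube]\label{t_cube}
Let $s=0$.
\begin{enumerate}
\item For all $n$ and $a$, the test $\Omega_0$ attains the optimal risk.
\item Each of its two error probabilities equals $\Phi(-\sqrt{2n}\,q)+O(n^{-1/2})$, uniformly in $a>0$. Hence
\[
R=2\,\Phi\bigl(-\sqrt{2n}\;e^{-\pi^2/(2a^2)}\bigr)+O(n^{-1/2}).
\]
\item Let $a=c/\sqrt{\ln n}$. If $c<\pi$, then $R=1-O\bigl(n^{(1-\pi^2/c^2)/2}\bigr)$. If $c=\pi$, then $R\to2\Phi(-\sqrt2)=0.157\ldots$. If $c>\pi$, then $R\to0$.
\end{enumerate}
\end{proposition}

The proof gives the best test at every false alarm level. Geometrically, this is an exact isoperimetric inequality for Minkowski sums with the hypercube.

\begin{corollary}\label{c_iso}
Let $\{-a,a\}^n\subset\Theta\subset a(2\zz+1)^n$ and $r\in\rr$. For every Borel set $\Omega$,
\[
\gamma(\Omega)\ge\gamma(\Omega_r)\quad\Longrightarrow\quad\gamma(\Omega+\Theta)\ge\gamma(\Omega_r+\Theta).
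\]
\end{corollary}

Much of this needs neither normality nor symmetry of the data.

\begin{proposition}[Log-concave data]\label{t_lc}
Let $p$ be any positive log-concave density on $\rr$, with characteristic function $\hat p$. Define $\gamma,R,f,b,\Lambda,\sigma,\nu$ and $G=\E\,b(X_1)$ from $p$ as above.
\begin{enumerate}
\item Part (1) of Proposition \ref{t_cube} and Corollary \ref{c_iso} hold unchanged.
\item Let $a$ be fixed. Then $R\to0$ if $\limsup s/n<G$, and $R\to1$ if $\liminf s/n>G$. If $b(X_1)>0$ almost surely, then part (1) of Proposition \ref{t_main} holds as well.
\item Put $S(a)=\sum_{k\in2\zz+1}|\hat p(\pi k/a)|^2$. As $a\to0$, uniformly in $n$,
\[
R_n(a,0)=2\,\Phi\bigl(-\sqrt{nS(a)}\bigr)+o(1).
\]
\end{enumerate}
\end{proposition}

For the Laplace density $e^{-|x|}/2$ we have $S(a)\sim a^4/48$. The risk of the hypercube problem at $a=cn^{-1/4}$ therefore tends to $2\Phi(-c^2/\sqrt{48})$.

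The proofs are organized as follows. In \S\,\ref{cubes} we write $\gamma$ as a mixture of product measures, each carried by the vertices of a cube of side $a$. On such a cube the sample is a sequence of coins with unequal biases, and an attack turns coins over. The classifier can read the biases off the data whether or not an attack took place. As a result, $R$ is \emph{exactly} the average risk of a coin problem. In \S\,\ref{coins} we solve that problem up to a small error. The main tool is a coupling of two coin sequences whose Hamming distance has variance of order $\sqrt n$ rather than $n$. The propositions are deduced in \S\,\ref{p_main} and \S\,\ref{p_cube}. A finite-sample form of Proposition \ref{t_main} is given in \eqref{finite}.

We now compare this with earlier work. Assigning alternating signs to the observations and testing them as coins is Smirnov's idea \cite{Sm}. There it yields an upper bound on the risk, with all coins having the same bias. The lower bound in \cite{Sm} comes from a separate attack, which keeps each coordinate exactly Gaussian and, on the hypercube, needs $nG\to0$. Our hypercube attack gives up exact normality and needs only $\sqrt n\,G\to0$.

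Mendelson, Paouris and Vershynin \cite{MPV} treat highly symmetric sets of attacks, a class that does not contain $\Theta_s$. They define the detectability radius as the supremum of the scales at which the two errors cannot both be made at most $0.1$. Huang \cite{Hu} uses the statistic $\sum_i\cos(\pi x_i/a)$ to bound this radius from above for the sets in Corollary \ref{c_iso}. His bounds are $\pi/\sqrt{\ln(n/(2\ln10))}$ for Gaussian data and $O(n^{-1/4})$ for Laplace data. By Proposition \ref{t_cube} and Corollary \ref{c_iso}, the Gaussian radius equals
\[
\pi\Big/\sqrt{\ln\bigl(2n/\Phi^{-1}(0.9)^2\bigr)+o(1)},
\]
and by Proposition \ref{t_lc} the order $n^{-1/4}$ is sharp.

Several tools in \S\,\ref{coins} come from elsewhere. The test is a variant of Huber's clipped likelihood ratio test \cite{Hub}. The coupling modifies the coupled Glauber dynamics of Holley \cite{Ho}. The duality between such tests and couplings is due to Strassen \cite{St}. Yu \cite{Yu} studies the asymptotics of Strassen's problem for powers of two fixed laws, including a central limit theorem for identical coins. We need unequal biases that change with $n$, and we argue directly.

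\section{Mixtures of cubes}\label{cubes}

In this section $p$ is any positive log-concave density. Such a density is continuous and decays at least exponentially, so $f$ is positive, continuous and $2a$-periodic. The functions $h$ and $b$ are $a$-periodic, and $g(x+a)=-g(x)$.

\begin{lemma}\label{l_mix}
There is a pair of random variables $(X,Y)$ such that $X$ has density $p$ and
\[
P(X=Y\mid Y)=\frac{f(Y)}{h(Y)},\qquad P(X=Y+a\mid Y)=\frac{f(Y+a)}{h(Y)} .
\]
\end{lemma}

\begin{proof}
Split $f=f_-+f_+$, where $f_-(y)=\sum_{j\ge0}p(y-2ja)$ and $f_+(y)=\sum_{k\ge1}p(y+2ka)$. Define
\[
\psi(y)=\frac{f_-(y)}{f(y)}-\frac{f_-(y-a)}{f(y-a)} .
\]
For $j\ge0$ and $k\ge1$, log-concavity gives
\[
p(y-2ja)\,p(y-a+2ka)\ \ge\ p(y-a-2ja)\,p(y+2ka),
\]
because the two points on the left lie between the two on the right and have the same sum. Summing over $j$ and $k$, we get $f_-(y)f_+(y-a)\ge f_-(y-a)f_+(y)$. This is equivalent to $\psi(y)\ge0$. Next, by the periodicity of $f$,
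\[
\psi(x)+\psi(x-a)=\frac{f_-(x)-f_-(x-2a)}{f(x)}=\frac{p(x)}{f(x)} .
\]
So the nonnegative measure
\[
\bigl[f(y)\,\delta_y(dx)+f(y+a)\,\delta_{y+a}(dx)\bigr]\,\psi(y)\,dy
\]
has $x$-marginal $f(x)(\psi(x)+\psi(x-a))\,dx=p(x)\,dx$. It is thus a probability measure, and we take it as the law of $(X,Y)$.
\end{proof}

Let $z(x)$ be the sign of $g(x)$ if $g(x)\neq0$, and let $z(x)=(-1)^{\lfloor x/a\rfloor}$ otherwise. Then $z(x\pm a)=-z(x)$ for all $x$. We apply $z$ and $b$ to vectors coordinatewise. Take independent copies $(X_i,Y_i)$ of the pair in Lemma \ref{l_mix}. Given $\bs Y$, the sample $\bs X$ is a random vertex of the cube $\bs Y+\{0,a\}^n$. The signs $z(X_i)$ are conditionally independent, and
\begin{equation}\label{bias}
\E[z(X_i)\mid\bs Y]=z(Y_i)\,g(Y_i)/h(Y_i)=b(Y_i)=b(X_i).
\end{equation}

This suggests the following coin problem. For $\bs\mu\in[-1,1]^n$, let $P_{\bs\mu}$ be the law of $n$ independent signs with means $\mu_i$. For $A\subset\{-1,1\}^n$ and real $s\ge0$, let $A^s$ be the set of sign vectors that agree with some member of $A$ in at most $s$ coordinates. Define
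\[
\rho(\bs b,s)=\min_A\ \bigl[P_{\bs b}(A^c)+P_{\bs b}(A^s)\bigr],\qquad \bs b\in[0,1)^n .
\]

\begin{lemma}\label{l_red}
For all $n$, $a$ and $s$, we have $R_n(a,s)=\E\,\rho(b(\bs X),s)$.
\end{lemma}

\begin{proof}
Fix a test $\Omega$ and condition on $\bs Y$. The map $z$ is a bijection from $\bs Y+\{0,a\}^n$ onto $\{-1,1\}^n$. Two vertices differ by an element of $\Theta_s$ exactly when their images agree in at most $s$ coordinates. Let $A$ be the image of the set of vertices lying in $\Omega$, and let $\bs b=b(\bs Y)=b(\bs X)$. By \eqref{bias},
\[
P(\bs X\notin\Omega\mid\bs Y)+P(\bs X\in\Omega+\Theta_s\mid\bs Y)\ \ge\ P_{\bs b}(A^c)+P_{\bs b}(A^s)\ \ge\ \rho(\bs b,s).
\]
Averaging gives $R\ge\E\rho$.

For the converse, fix an ordering of the subsets of $\{-1,1\}^n$, and let $A(\bs b)$ be the first one that attains $\rho(\bs b,s)$. The set $\Omega=\{\bs x: z(\bs x)\in A(b(\bs x))\}$ is Borel. Adding $\bs\theta\in\Theta_s$ to $\bs x$ preserves $b(\bs x)$ and reverses $z(\bs x)$ on the support of $\bs\theta$. Hence $\Omega+\Theta_s=\{\bs x: z(\bs x)\in A(b(\bs x))^s\}$. By \eqref{bias}, the risk of this test is $\E\rho$.
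\end{proof}

Lower bounds on $\rho$ will come from couplings. Let $\bs W\sim P_{\bs\mu}$ and $\bs W'\sim P_{-\bs b}$ be defined on one probability space, and let $H$ be their Hamming distance. If $\bs W\in A$ and $H\le s$, then $-\bs W'\in A^s$. So $P_{\bs b}(A^s)\ge P_{\bs\mu}(A)-P(H>s)$ for every $A$, and therefore
\begin{equation}\label{couple}
\rho(\bs b,s)\ \ge\ \sum_{\bs z}\min\{P_{\bs b}(\bs z),P_{\bs\mu}(\bs z)\}-P(H>s).
\end{equation}

We record two simple consequences. The first is a form of the two bounds in \cite{Sm}:
\begin{equation}\label{crude}
P\bigl(\Bin(n,G)\le s\bigr)\ \le\ R\ \le\ 2P\Bigl(\sum_i z(X_i)\le s\Bigr).
\end{equation}
For the left side, take $\bs\mu=\bs b$ and couple the coordinates independently with $P(W_i\ne W_i')=b_i$. After averaging over $\bs b=b(\bs X)$, the distance $H$ is binomial. For the right side, use the test $\{\sum_i z(x_i)>s\}$. An attack changes the value $T$ of this sum to at most $-T+2s$, so it can succeed only if $T<s$.

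The second consequence is
\begin{equation}\label{hell}
1-R\le\sqrt{nB},\qquad B=\E\,b(X_1)^2 .
\end{equation}
Here we take $\bs\mu=-\bs b$ and $H=0$. The Hellinger affinity of $P_{\bs b}$ and $P_{-\bs b}$ is $\prod_i(1-b_i^2)^{1/2}$. Their total variation distance is thus at most $(1-\prod_i(1-b_i^2))^{1/2}\le(\sum_ib_i^2)^{1/2}$, and Jensen's inequality gives \eqref{hell}.

\section{Coin testing with unequal biases}\label{coins}

The independent coupling behind \eqref{crude} is wasteful, because its Hamming distance fluctuates on the scale of the critical window. We first construct a coupling with much smaller fluctuations.

\begin{lemma}\label{l_nest}
Let $0\le y_i\le x_i\le1$ for $i=1,\dots,n$. Put $V_x=\sum_ix_i(1-x_i)$ and $V_y=\sum_iy_i(1-y_i)$. There are random sets $J\subset I\subset\{1,\dots,n\}$ such that $I$ contains the points $i$ independently with probabilities $x_i$, $J$ contains them independently with probabilities $y_i$, and
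\[
\Var|I\setminus J|\ \le\ |V_x-V_y|+\sqrt{V_x}+\sqrt{V_y}.
\]
\end{lemma}

\begin{proof}
Start from the continuous-time Markov chain on pairs $J\subset I$ with the following moves.
\begin{center}
\begin{tabular}{clll}
type & position of $i$ & move & rate\\ \hline
1 & $i\notin I$ & add $i$ to $I$ only & $x_i-y_i$\\
2 & $i\in I\setminus J$ & add $i$ to $J$ & $y_i$\\
3 & $i\in I\setminus J$ & remove $i$ from $I$ & $1-x_i$\\
4 & $i\in J$ & remove $i$ from $J$ only & $x_i-y_i$\\
5 & $i\notin I$ & add $i$ to both sets & $y_i$\\
6 & $i\in J$ & remove $i$ from both sets & $1-x_i$
\end{tabular}
\end{center}
Each point $i$ enters $I$ at rate $x_i$ and leaves it at rate $1-x_i$. So $I$ is itself a Markov chain, and its unique stationary law is the required product law. The same holds for $J$.

We modify the chain so that most changes of $|I\setminus J|$ cancel. Let $r_k$ be the total rate of the moves of type $k$ in the current state. If $r=\max(r_1,r_2)>0$, we let each move of type 1 and each move of type 2 occur \emph{simultaneously}, at a rate equal to the product of their rates divided by $r$. To compensate, we multiply the rates of the solitary moves of type 1 by $1-r_2/r$, and those of type 2 by $1-r_1/r$. We treat types 3 and 4 in the same way.

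A simultaneous move preserves the inclusion $J\subset I$ and changes each set by one point. The total rate at which any original move takes place is unchanged. So $I$ and $J$, viewed separately, evolve as before. Let $(I,J)$ have a stationary law of the modified chain, which exists because the state space is finite. Its marginals are the required product laws.

Put $H=|I|-|J|$, so that $\E H=\sum_i(x_i-y_i)$. Let $\mathcal L$ be the generator of the modified chain. We have $\mathcal L|I|=\sum_ix_i-|I|$, and similarly for $J$. Hence $\mathcal LH=\E H-H$. Only the solitary moves of types 1--4 change $H$. Each changes it by $\pm1$, and their total rate is $|r_1-r_2|+|r_3-r_4|$. Therefore
\[
\mathcal L(H-\E H)^2=-2(H-\E H)^2+|r_1-r_2|+|r_3-r_4| .
\]
By stationarity, $2\Var H=\E|r_1-r_2|+\E|r_3-r_4|$. Finally,
\[
r_1-r_2=\sum_{i\notin I}x_i-\sum_{i\notin J}y_i,\qquad r_3-r_4=\sum_{i\in I}(1-x_i)-\sum_{i\in J}(1-y_i).
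\]
In each difference, the first sum has mean $V_x$ and variance at most $V_x$. The second has mean $V_y$ and variance at most $V_y$. The triangle inequality completes the proof.
\end{proof}

Now fix $\bs b\in[0,1)^n$ and write
\[
v_i=1-b_i^2,\qquad V=\sum_iv_i,\qquad u_i=b_i/v_i,\qquad u_*=\max_iu_i .
\]
For real $s\ge0$, let $\lambda=\lambda(s)$ be the least $\lambda\ge0$ with $\sum_iv_i(u_i-\lambda)_+\le s$, and set
\begin{equation}\label{d}
w_i=\min(u_i,\lambda),\qquad c_i=v_iw_i,\qquad d=d(\bs b,s)=\Bigl(\sum_iv_iw_i^2\Bigr)^{1/2}.
\end{equation}
Both $\lambda\in[0,u_*]$ and $d$ are continuous nonincreasing functions of $s$. We have $0\le c_i\le b_i$ and $\sum_i(b_i-c_i)\le s$, with equality if $\lambda>0$. Also, $c_i<b_i$ only if $w_i=\lambda$. Consequently,
\begin{equation}\label{ident}
\sum_ic_i=\Bigl(\sum_ib_i-s\Bigr)_+,\qquad \sum_iw_ib_i-\lambda s=\sum_iw_ic_i=d^2 .
\end{equation}

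For $0<\delta\le1$, call $\bs b$ \emph{$\delta$-regular} if
\[
\sum_iv_i\min(u_i,l)^2\ge\delta^2l^2V\qquad\text{for all }0\le l\le\min(1,u_*).
\]
For such $\bs b$ and every $s$,
\begin{equation}\label{reg}
\min(\lambda,1)\le d/(\delta\sqrt V).
\end{equation}
We use the Berry--Esseen theorem in the following form. If independent centered variables are bounded in absolute value by $K$ and have total variance $D^2>0$, then the distribution functions of their sum and of $D\xi$ differ by $O(K/D)$.

\begin{lemma}\label{l_coin}
If $\bs b$ is $\delta$-regular, then for every $s\ge0$,
\[
\bigl|\rho(\bs b,s)-2\Phi(-d(\bs b,s))\bigr|\le C\,V^{-1/6},
\]
where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}
All constants below depend only on $\delta$. We may assume that $V$ exceeds any given such constant.

\emph{The test.} If $d=0$, take $A=\varnothing$. Otherwise let $T(\bs z)=\sum_iw_iz_i$ and $A=\{T>\lambda s\}$. If $\bs z$ agrees with $\bs z'\in A$ in at most $s$ coordinates, then $\lambda s<T(\bs z')\le-T(\bs z)+2\lambda s$. Hence $A^s\subset\{T<\lambda s\}$, and by \eqref{ident},
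\[
\rho\le2P_{\bs b}(T\le\lambda s)=2P_{\bs b}(T-\E T\le-d^2),\qquad \Var T=d^2 .
\]
If $\lambda\le1$, the Berry--Esseen theorem and \eqref{reg} give $\rho\le2\Phi(-d)+CV^{-1/2}$. If $\lambda>1$, Chebyshev's inequality and \eqref{reg} give $\rho\le2/d^2\le C/V$.

\emph{Reserving part of the budget.} For the lower bound we may assume $d\le\sqrt{\ln V}$, since otherwise $2\Phi(-d)\le V^{-1/2}$. For $0\le s'\le s$, denote the quantities \eqref{d} at $s'$ by primes. By \eqref{ident} and the Cauchy--Schwarz inequality,
\[
d'^2=\sum_iw_i'c_i+\sum_iw_i'(b_i-c_i)-\lambda's'\le d'd+\lambda'(s-s').
\]
If $d'\le\delta\sqrt V/2$, this and \eqref{reg} yield
\begin{equation}\label{lip}
\lambda'\le\frac{d'}{\delta\sqrt V},\qquad d\le d'\le d+\frac{s-s'}{\delta\sqrt V}.
\end{equation}
Put $\Delta=V^{1/3}(1+d)^{1/2}$. For large $V$, \eqref{lip} rules out $d'=\delta\sqrt V/2$ as long as $s-s'\le\Delta$. By continuity, $d'<\delta\sqrt V/2$ on this whole range. From now on let $s'=(s-\Delta)_+$. Then \eqref{lip} holds, so $d'\le C(1+d)$ and $\lambda'\le1/8$. Moreover,
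\begin{equation}\label{loss1}
2\Phi(-d)-2\Phi(-d')\le e^{-d^2/2}(d'-d)\le CV^{-1/6}.
\end{equation}
We apply \eqref{couple} with $\mu_i=b_i-2c_i'\in[-b_i,b_i]$ and estimate its two terms.

\emph{The Hamming distance.} Use Lemma \ref{l_nest} with $x_i=(1+\mu_i)/2$ and $y_i=(1-b_i)/2$. Let $I$ and $J$ be the sets of positive coordinates of $\bs W$ and $\bs W'$. Then $\E H=\sum_i(b_i-c_i')\le s'$. Also $V_y=V/4$ and
\[
0\le V_x-V_y=\sum_ic_i'(b_i-c_i')\le\sum_iv_iw_i'\le d'\sqrt V\le V/2 .
\]
So $\Var H\le(d'+2)\sqrt V$. If $s'=0$, then $H=0$ almost surely. Otherwise $s=s'+\Delta$, and we use Chebyshev's inequality. In both cases,
\begin{equation}\label{loss2}
P(H>s)\le(d'+2)\sqrt V/\Delta^2\le CV^{-1/6}.
\end{equation}

\emph{The overlap.} If $d'=0$, then $\bs\mu=\bs b$, and the sum in \eqref{couple} is $1=2\Phi(-d')$. Suppose $d'>0$. Let $\bs Z\sim P_{\bs b}$ and $\zeta_i=w_i'(Z_i-b_i)$. The $\zeta_i$ are independent and centered, have total variance $d'^2$, and satisfy $|\zeta_i|\le2\lambda'\le1/4$. Since $v_i/(1+b_iZ_i)=1-b_iZ_i$, the likelihood ratio is
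\[
L=\frac{P_{\bs\mu}(\bs Z)}{P_{\bs b}(\bs Z)}=\prod_i\Bigl(1-\frac{2v_iw_i'Z_i}{1+b_iZ_i}\Bigr)=\prod_i(1-2\zeta_i).
\]
The sum in \eqref{couple} equals $\E\min(1,L)$. We have $\ln(1-2\zeta_i)=-2\zeta_i-2\zeta_i^2+O(|\zeta_i|^3)$, together with $\Var\sum_i\zeta_i^2\le4\lambda'^2d'^2$ and $\sum_i\E|\zeta_i|^3\le2\lambda'd'^2$. Hence
\[
\E\Bigl|\ln L+2\sum_i\zeta_i+2d'^2\Bigr|\le C\lambda'(d'+d'^2).
\]
The function $x\mapsto\min(1,e^x)$ is $1$-Lipschitz and monotone, with values in $[0,1]$. The last estimate and the Berry--Esseen theorem therefore give
\[
\E\min(1,L)\ge\E\min\bigl(1,e^{-2d'\xi-2d'^2}\bigr)-C\lambda'(d'+d'^2+1/d').
\]
Splitting at $\xi=-d'$ shows that the expectation on the right is $2\Phi(-d')$. By \eqref{lip}, the error term is at most $C(1+d')^3V^{-1/2}\le CV^{-1/6}$. Combining this with \eqref{couple}, \eqref{loss1} and \eqref{loss2} proves the lemma.
\end{proof}

\section{Proof of Proposition \ref{t_main}}\label{p_main}

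Here $p$ is the standard normal density. By Poisson summation,
\begin{equation}\label{fourier}
a\,g(x)=\sum_{k\in2\zz+1}q^{k^2}e^{i\pi kx/a},\qquad a\,h(x)=\sum_{k\in2\zz}q^{k^2}e^{i\pi kx/a}.
\end{equation}
Note that $h$ is the density of $X_1$ modulo $a$. To apply Lemma \ref{l_coin}, we need to know that small biases are rare, uniformly in $a$.

\begin{lemma}\label{l_small}
The function $g$ is nonnegative on $[-a/2,a/2]$. Moreover, with $\beta=\min(1/2,\max b)$,
\[
P\bigl(b(X_1)\le\varepsilon\beta\bigr)\le\tfrac43\,\varepsilon\nu^2\qquad\text{for }0\le\varepsilon\le1 .
\]
\end{lemma}

\begin{proof}
We use classical formulas from \cite[\S\S\,20.2, 20.5, 22.2, 22.13]{NIST}. Let $\vartheta_j$ be the Jacobi theta functions with nome $Q=q^4$. Let $\mathsf k\in(0,1)$ and $\mathsf K$ be the corresponding modulus and quarter period. For $0\le y\le a/2$, \eqref{fourier} gives
\[
a\,h(a/2-y)=\vartheta_4(\pi y/a),\qquad \frac{g(a/2-y)}{h(a/2-y)}=\frac{\vartheta_1(\pi y/a)}{\vartheta_4(\pi y/a)}=\sqrt{\mathsf k}\,\sn(2\mathsf Ky/a,\mathsf k).
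\]
On $[0,\mathsf K]$ the function $\sn$ increases from $0$ to $1$, which proves the first claim. It is also concave there, because $\sn''=-(1+\mathsf k^2)\sn+2\mathsf k^2\sn^3\le0$. The product formula
\[
\vartheta_4(x)=\prod_{j\ge1}(1-Q^{2j})(1-2Q^{2j-1}\cos2x+Q^{4j-2})
\]
shows that $\vartheta_4$ increases on $[0,\pi/2]$.

The distance from $X_1$ to the set $a/2+a\zz$ has density $2h(a/2-y)$ on $[0,a/2]$. This density is increasing, so the distance has a convex distribution function. The variable $b(X_1)$ is an increasing concave function of the distance and vanishes with it. It follows that $x\mapsto P(b(X_1)\le x)$ is convex on $[0,\max b]$ and vanishes at $0$. Thus
\[
P(b(X_1)\le\varepsilon\beta)\le\varepsilon P(b(X_1)\le\beta)\le\tfrac43\,\varepsilon\,\E(1-b(X_1)^2),
\]
where the last step uses $\beta\le1/2$.
\end{proof}

In particular $G=\int_{-a/2}^{a/2}g(x)\,dx$, and integrating \eqref{fourier} gives \eqref{G}. That series alternates with decreasing terms, so
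\begin{equation}\label{Gq}
q/2\le G\le4q/\pi,\qquad G=4q/\pi+O(q^9).
\end{equation}

\subsection*{A finite-sample formula}
Use the notation of \S\,\ref{coins} for the random vector $\bs b=b(\bs X)$. Put
\[
N=n\nu^2=\E V\ge n(1-G),\qquad V(x)=\sum_iv_i\mathbf 1\{b_i>x\}.
\]
Both $V$ and $V(x)$ are sums of independent variables in $[0,1]$, and so have variance at most $N$. By Lemma \ref{l_small}, $\E V(\beta/2)\ge N/3$. Chebyshev's inequality shows that, with probability $1-O(1/N)$,
\[
N/2\le V\le1.1N,\qquad V(\beta/2)\ge0.3N\ge V/4 .
\]
On this event $\bs b$ is $(1/8)$-regular. Indeed, $\min(1,u_*)\le2\beta$: either $\beta=1/2$, or all $b_i\le\beta<1/2$ and then $u_*\le4\beta/3$. So for $l\le\min(1,u_*)$ and $b_i>\beta/2$ we have $\min(u_i,l)\ge l/4$, whence $\sum_iv_i\min(u_i,l)^2\ge l^2V/64$.

Lemmas \ref{l_red} and \ref{l_coin} now give, for all $n$, $a$ and $s$,
\begin{equation}\label{finite}
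\Bigl|R_n(a,s)-2\,\E\,\Phi\bigl(-d(b(\bs X),s)\bigr)\Bigr|\le C\,\bigl(n(1-G)\bigr)^{-1/6},
\end{equation}
with an absolute constant $C$. We have not tried to optimize the exponent. It remains to find the limit law of $d$.

\subsection*{Proof of (1)}
Since $\beta\ge G/2$, the hypothesis gives $\beta\sqrt N\to\infty$. Choose $\lambda_0=\beta^{1/2}N^{-1/4}$. Then $\lambda_0/\beta\to0$, and with Lemma \ref{l_small} we obtain
\begin{equation}\label{lam0}
\lambda_0\sqrt N\to\infty,\qquad P(b(X_1)\le\lambda_0)=o(\nu^2).
\end{equation}
Put $V_0=V(\lambda_0)$. By Chebyshev's inequality, $V/N\to1$ and $V_0/N\to1$ in probability.

Let $M=(\sum_ib_i-s)_+$, which equals $\sum_iv_iw_i$ by \eqref{ident}. The Cauchy--Schwarz inequality gives $d\ge M/\sqrt V$. Suppose first that $M<\lambda_0V_0$. Then $\lambda<\lambda_0$, since otherwise $w_i\ge\lambda_0$ for every $i$ counted in $V_0$. So $w_i=\lambda$ for these $i$, and $M\ge\lambda V_0$. This gives $d^2\le\lambda M\le M^2/V_0$, that is,
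\[
M/\sqrt V\le d\le M/\sqrt{V_0}.
\]
Suppose next that $M\ge\lambda_0V_0$. Then both $d$ and $M/\sqrt V$ are at least $\lambda_0V_0/\sqrt V$, which tends to infinity in probability. Together, the two cases show that
\[
\Phi(-d)-\Phi(-M/\sqrt N)\to0\quad\text{in probability}.
\]

Finally,
\[
\frac M{\sqrt N}=\Bigl(\sum_i\frac{b_i-G}{\sqrt N}-\frac t\nu\Bigr)_+ .
\]
The summands are independent, centered and bounded by $N^{-1/2}$, and their total variance is $\sigma^2/\nu^2\le1$. Along any subsequence on which $\sigma/\nu$ converges, Lindeberg's theorem shows that their sum and $\sigma\xi/\nu$ have the same limit law. The functions $x\mapsto\Phi(-(x-t/\nu)_+)$ are uniformly bounded and uniformly Lipschitz. Hence
\[
\E\,\Phi(-M/\sqrt N)=\E\,\Phi\bigl(-(\sigma\xi-t)_+/\nu\bigr)+o(1),
\]
and (1) follows from \eqref{finite}.

\subsection*{Proof of (2)}
By \eqref{Gq}, $q\to0$ and $2\sqrt n\,q\to\pi\tau/2$. By \eqref{fourier}, uniformly in $x$,
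\begin{equation}\label{smallq}
a\,h(x)=1+O(q^4),\qquad b(x)=2q\,|\cos(\pi x/a)|+O(q^5).
\end{equation}
If $\tau=0$, then $d^2\le\sum_ib_i^2/v_i=O(nq^2)\to0$, and $R\to1$ by \eqref{finite}.

Let $\tau>0$. Then $v_i=1-O(1/n)$, and $\sqrt n\,u_i\le\pi\tau/2+o(1)$ uniformly. Moreover, $\sqrt n\,u_1$ converges in law to $\eta=(\pi\tau/2)\cos U$, where $U$ is uniform on $[0,\pi/2]$. By the law of large numbers, for each fixed $l\ge0$,
\[
\frac1{\sqrt n}\sum_iv_i\Bigl(u_i-\frac l{\sqrt n}\Bigr)_+\to\E(\eta-l)_+,\qquad \sum_iv_i\min\Bigl(u_i,\frac l{\sqrt n}\Bigr)^2\to\E\min(\eta,l)^2
\]
in probability. Both sums are monotone in $l$, and both limits are continuous. The first limit decreases strictly from $\tau$ to $0$ on $[0,\pi\tau/2]$. Let $l_*$ be the least $l\ge0$ with $\E(\eta-l)_+\le\kappa$. Since also $\lambda\le u_*$, we conclude that $\sqrt n\,\lambda\to l_*$ and $d^2\to\E\min(\eta,l_*)^2$ in probability.

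If $\kappa\ge\tau$, then $l_*=0$ and $d\to0$. Otherwise write $l_*=(\pi\tau/2)\cos\omega$. Then
\[
\kappa=\E(\eta-l_*)_+=\tau(\sin\omega-\omega\cos\omega),
\]
\[
\E\min(\eta,l_*)^2=\frac{\pi\tau^2}2\Bigl(\omega\cos^2\omega+\int_\omega^{\pi/2}\cos^2x\,dx\Bigr)=\frac{\pi\tau^2}8(\pi+2\omega\cos2\omega-\sin2\omega).
\]
Now (2) follows from \eqref{finite}.

\subsection*{Proof of (3)}
The signs $z(X_i)$ are independent with mean $G$. For $s<nG$, \eqref{crude} and Chebyshev's inequality give
\begin{equation}\label{cheb}
R\le\frac{2n(1-G^2)}{(nG-s)^2}\le\frac{4n(1-G)}{(nG-s)^2}.
\end{equation}
So the condition is sufficient.

If it fails, then $nG-s\le K\sqrt{n(1-G)}$ along a subsequence, for some constant $K>0$. After passing to a further subsequence, we are in one of three cases.
\begin{itemize}
\item $nG^2(1-G)\to\infty$. Here $t/\nu\ge-K$ and $\sigma\le\nu$, so (1) gives $R\ge2\,\E\,\Phi(-|\xi|-K)+o(1)$.
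\item The hypotheses of (2) hold. Then $R$ has a positive limit.
\item $m=n(1-G)$ is bounded. The integer $k=n-s$ satisfies $k\le m+K\sqrt m$, and \eqref{crude} gives $R\ge P(\Bin(n,m/n)\ge k)$. This probability is $1$ if $k=0$. For those $n$ with $k\ge1$, the number $k$ is bounded and $m$ is bounded away from zero. By the Poisson limit theorem, the probability stays away from zero.
\end{itemize}
In each case $R\not\to0$. \qed

\section{Proof of Propositions \ref{t_cube} and \ref{t_lc}}\label{p_cube}

\subsection*{The optimal test}
Let $p$ be any positive log-concave density, and let $\Theta$ be as in Corollary \ref{c_iso}. Consider the following attack. The adversary draws $\bs Y$ from its conditional law given $\bs X$, and outputs the vertex $\bs X^*$ of the cube $\bs Y+\{0,a\}^n$ that is opposite to $\bs X$. By Lemma \ref{l_mix} and the periodicity of $f$, every vertex $\bs x$ satisfies
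\[
P(\bs X^*=\bs x\mid\bs Y)=e^{-\Lambda(\bs x)}P(\bs X=\bs x\mid\bs Y).
\]
So $\bs X^*$ has law $e^{-\Lambda}d\gamma$. Since $\bs X-\bs X^*\in\{-a,a\}^n$, every Borel set $\Omega$ satisfies
\begin{equation}\label{iso}
\gamma(\Omega+\Theta)\ge P(\bs X^*\in\Omega)=\int_\Omega e^{-\Lambda}\,d\gamma .
\end{equation}
For $\bs\theta\in\Theta$ we have $\Lambda(\bs x\pm\bs\theta)=-\Lambda(\bs x)$. Hence $\Omega_r+\Theta=\{\Lambda<-r\}$, and \eqref{iso} is an equality for $\Omega=\Omega_r$. As in the Neyman--Pearson lemma, we integrate the pointwise inequality $(\mathbf 1_\Omega-\mathbf 1_{\Omega_r})(e^{-\Lambda}-e^{-r})\ge0$ and obtain
\[
\gamma(\Omega+\Theta)-\gamma(\Omega_r+\Theta)\ge e^{-r}\bigl(\gamma(\Omega)-\gamma(\Omega_r)\bigr).
\]
This proves Corollary \ref{c_iso}, and the case $r=0$ shows that $\Omega_0$ is optimal. We have thus proved part (1) of Propositions \ref{t_cube} and \ref{t_lc}.

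The two error probabilities of $\Omega_0$ are $\gamma(\Lambda\le0)$ and $\gamma(\Lambda<0)$. To estimate them, write $\Lambda(\bs X)=\sum_i\ell_i$, where $\ell_i=2z(X_i)\artanh b(X_i)$. Put $\varepsilon=\max b$, and recall that $B=\E\,b(X_1)^2\le\varepsilon^2$. Suppose that $\varepsilon$ is positive and below a small absolute constant. By \eqref{bias},
\[
\E\ell_1=2B(1+O(\varepsilon^2)),\qquad\Var\ell_1=4B(1+O(\varepsilon^2)),\qquad|\ell_1|=O(\varepsilon).
\]
By the Berry--Esseen theorem, both error probabilities are of the form
\begin{equation}\label{BE}
\Phi\bigl(-\sqrt{nB}\,(1+O(\varepsilon^2))\bigr)+O\bigl(\varepsilon/\sqrt{nB}\bigr).
\end{equation}
We will also use the elementary bound
\begin{equation}\label{mvt}
|\Phi(-x(1+y))-\Phi(-x)|\le|y|\,x\,e^{-x^2/8}\qquad(x\ge0,\ |y|\le1/2).
\end{equation}

\subsection*{Gaussian data}
Let $q\le q_0$, where $q_0$ is a small absolute constant. By \eqref{smallq}, $\varepsilon=O(q)$ and $B=2q^2(1+O(q^4))$. With $x=\sqrt{2n}\,q$, expression \eqref{BE} becomes
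\[
\Phi\bigl(-x(1+O(q^2))\bigr)+O(n^{-1/2}).
\]
Since $q^2=x^2/(2n)$, \eqref{mvt} shows that this equals $\Phi(-x)+O(n^{-1/2})$.

If $q>q_0$, then $G\ge q_0/2$ by \eqref{Gq}, and $R=O(1/n)$ by \eqref{cheb}. So both error probabilities are $O(1/n)$, and so is $\Phi(-x)$. This proves part (2) of Proposition \ref{t_cube}.

For $a=c/\sqrt{\ln n}$ we have $nq^2=n^{1-\pi^2/c^2}$. Part (3) follows from part (2) when $c\ge\pi$, and from \eqref{hell} when $c<\pi$. \qed

\subsection*{Log-concave data}
The first assertion in part (2) of Proposition \ref{t_lc} follows from \eqref{crude} and the law of large numbers.

Now suppose that $a$ is fixed and $b(X_1)>0$ almost surely. Choose $x\in(0,1)$ with $\E[v_1\mathbf 1\{b_1>x\}]>\nu^2/2$. With probability tending to $1$, we have $V\ge N/2$ and $V(x)\ge V/2$. For $l\le1$ and $b_i>x$ we have $\min(u_i,l)\ge xl$, so on this event $\bs b$ is $(x/2)$-regular. Lemmas \ref{l_red} and \ref{l_coin} give $R=2\,\E\,\Phi(-d)+o(1)$. Condition \eqref{lam0} holds with $\lambda_0=n^{-1/4}$. The argument following \eqref{lam0} makes no other use of normality, and it completes the proof of part (2).

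For part (3), note that $p$ is unimodal, so its total variation is $2\max p$. Comparing the Riemann sum $2af(x)$ with $\int p=1$ gives $|2af(x)-1|\le4a\max p$. Hence $a\,h=1+O(a)$ and $\varepsilon=O(a)$ as $a\to0$, with constants depending on $p$. The $k$-th Fourier coefficient of the $2a$-periodic function $g$ has modulus $|\hat p(\pi k/a)|/a$ for odd $k$, and vanishes for even $k$. By Parseval's identity,
\[
B=\int_0^a\frac{g^2}{h}\,dx=(1+O(a))\,a\int_0^ag^2\,dx=(1+O(a))\,S(a).
\]
If $nB\ge a$, then \eqref{BE} and \eqref{mvt} give $R=2\Phi(-\sqrt{nS(a)})+O(\sqrt a)$. If $nB<a$, then $R=1-O(\sqrt a)$ by \eqref{hell}, and also $2\Phi(-\sqrt{nS(a)})=1-O(\sqrt a)$. This proves part (3). \qed

\begin{thebibliography}{9}

\bibitem{Ho} R.~Holley. Remarks on the FKG inequalities. \emph{Communications in Mathematical Physics}, 36:227--231, 1974.

\bibitem{Hu} G.~Huang. Focused width in adversarial fake detection: a separation. arXiv:2607.05379, 2026.

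\bibitem{Hub} P.~J. Huber. A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics}, 36:1753--1758, 1965.

\bibitem{MPV} S.~Mendelson, G.~Paouris, and R.~Vershynin. Can we spot a fake? arXiv:2410.18880, 2024.

\bibitem{NIST} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Sm} G.~Smirnov. Detecting adversarial attacks on random samples. arXiv:2408.06166, 2024.

\bibitem{St} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

\bibitem{Yu} L.~Yu. Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051, 2019.

\end{thebibliography}

\end{document}
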